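# The Optimal Delay for Stopping Streaming Kaczmarz Solvers from Their Own Residual Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming Kaczmarz solver computes a noisy residual at every update, so it is attractive to stop it using only the norms of these residuals. Under a sub-Exponential model for the stream, Pritchard and Patel control a moving average of past residuals, and the failure probability $\xi$ enters their conditions only through $\log(1/\xi)$. A user, however, needs the residual of the *returned iterate* to be within tolerance. We determine the worst-case cost of this guarantee, over the same model and all dimensions, for rules that see only residual norms. We first show that every finite positive residual curve can occur, which rules out deterministic rules. For randomized rules, when the residual settles below a second, smaller tolerance by iteration $T$, the optimal expected delay is $(1+o(1))\log T/I$. Here $I\le-\log(1-\xi)$ is a minimal Kullback–Leibler divergence. If $\xi\le1/8$ and the tolerances are far enough apart, the optimal delay has order $\xi^{-1}\log(2+\xi T)$ for every $T$, and a rule that updates one scalar attains this order. If they are too close, the delay is infinite. For small $\xi$, a lower bound of the same order, with a model-dependent constant, holds even if any affine combination of the iterates may be returned.

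## 1 Introduction

Row sampling, sketching and random collocation all turn a large linear inverse problem into a stream of smaller systems $(\tilde A_k,\tilde b_k)\in\mathbb R^{p\times n}\times\mathbb R^p$, $k\in\mathbb N$. Following Pritchard and Patel [1], we make two standing assumptions.

**Assumption 1.** Some $x^*\in\mathbb R^n$ solves every system in the stream almost surely.

**Assumption 2.** The pairs $(\tilde A_k,\tilde b_k)$ are independent and identically distributed.

A Generalized Block Randomized Kaczmarz (GBRK) method projects its iterate onto the solutions of each system in turn [3]. The full residual is expensive or unavailable, whereas the residual of the current block comes free with the update. For this reason, running averages of squared block residuals are used to stop such solvers [1, 4] and their least squares counterparts [2]. Under a sub-Exponential model with parameters $(\sigma,\omega)$, the analysis in [1] bounds the probabilities of stopping early and of stopping late. The permitted probability $\xi$ appears there only through $\log(1/\xi)$.

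That analysis concerns an average of expected residuals at *earlier* iterates, at one fixed iteration. It is natural to ask whether it can be improved to cover the iterate that is returned, at the random time when it is returned, perhaps with a better statistic than a moving average.

In this work, we determine how far such an improvement can go in the model of [1], among all rules that see only residual norms.

1. For every $\sigma>0$, any finite positive residual curve occurs on some stream with probability arbitrarily close to one (Theorem 1). Hence a deterministic rule that ever stops on positive data can be made to fail almost certainly (Corollary 1).
2. A randomized rule that updates one scalar returns an iterate outside the tolerance with probability at most $\xi$ (Theorem 2).
3. Suppose the residual settles below a smaller tolerance by iteration $T$. For $\xi\le1/8$, every rule with this guarantee has worst-case delay at least $\log(2+\xi T)/(32\xi)$. Our rule matches this up to a factor depending on $\sigma$ when the tolerances are well separated. For small $\xi$, averaging or extrapolating the iterates cannot change the order (Theorem 3).
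4. For all parameter values, we identify the limit of the optimal delay divided by $\log T$ (Theorem 4).

These are worst-case statements over the model, and they do not contradict the theorems of [1]. The streams behind them are ill-conditioned, have large blocks, and grow in dimension with the time horizon. Section 5 shows that, for $\sigma\ge14$, the factor $1/\xi$ is already forced by single rows in two unknowns. It also shows that the parameters of the experiment in [1] admit no finite delay.

**Remark 1.** We know of no earlier lower bound for this stopping problem. The optimal $O(1/k)$ last-iterate rate for randomized Kaczmarz [5] is an a priori bound involving the unknown initial error. Nearly singular blocks are known to destabilize block Kaczmarz on inconsistent systems [6]. Sharp certification costs of order $\log(1/\xi)$ are known for low-rank approximation, where the probes are independent of the candidates [7]. Prescribed residual curves are classical for GMRES [8], and we borrow the use of a companion matrix from that work.

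**Remark 2.** Several of our probabilistic ideas have precedents. Drucker [9] uses randomization to select a safe moment in an adversarial sequence of noiseless bits, and exponentially growing commitment probabilities appear in [10]. Our statistic is a weighted Shiryaev–Roberts statistic in the nonparametric form of [11]. Our delay criterion is adapted from Pollak [12], our change of measure follows Lai [13], and least favorable laws are standard in robust change detection [14]. Our problem differs from change detection in that acceptable and unacceptable iterates may be interleaved arbitrarily, and the returned iterate has not been observed.

## 2 Notation

We write $\mathcal F_k$ for the $\sigma$-algebra generated by the first $k$ pairs, $\delta_y$ for a point mass, $\nu(f)$ for $\int f\,d\nu$, and $\mathrm{KL}$ for Kullback–Leibler divergence. Logarithms are natural, $a^+=\max\{a,0\}$, and $1/0=\infty$. The parameters $\sigma>0$, $\omega\ge0$ and $\theta,\xi\in(0,1)$ are fixed and known to the stopping rule.

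## 3 Problem Formulation & Algorithm

We first recall the solver and the model. We then state what is required of a stopping rule and present our rule.

### 3.1 The solver and its residuals

Given $x_0$ and a symmetric positive definite matrix $B$, the GBRK iterates are

$$x_k=x_{k-1}-B^{-1}\tilde A_k^\top(\tilde A_kB^{-1}\tilde A_k^\top)^\dagger(\tilde A_kx_{k-1}-\tilde b_k).\tag{1}$$

Thus $x_k$ is the $B$-orthogonal projection of $x_{k-1}$ onto $\{x:\tilde A_kx=\tilde b_k\}$. The substitution $x\mapsto B^{1/2}x$ reduces any $B$ to the identity and preserves all residuals, so our lower bounds also hold with $B$ restricted to the identity. Define

$$R(x)=\mathbb E\|\tilde A_1x-\tilde b_1\|_2^2,\qquad R_k=R(x_k),\qquad Y_k=\|\tilde A_kx_{k-1}-\tilde b_k\|_2^2 .$$

The solver observes $Y_k$, and $\mathbb E[Y_{k+1}\mid\mathcal F_k]=R_k$.

### 3.2 The sub-Exponential model

**Definition 1.** The law of a random variable $Y\ge0$ with finite mean $m$ is *$s$-admissible* if $m=0$ or

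$$\mathbb E\,e^{t(Y/m-1)}\le e^{s^2t^2/2}\qquad\text{for all }|t|<1/\omega .$$

It is *admissible* if it is $\sigma$-admissible. It is *regular* if it has compact support in $(0,\infty)$ and is $s$-admissible for some $0\le s<\sigma$.

**Assumption 3.** For every $x$, the law of $\|\tilde A_1x-\tilde b_1\|_2^2$ is admissible.

This is Assumption 3 of [1] in its moment generating form. A *problem* is a stream of any dimensions satisfying Assumptions 1–3, together with $x_0$ and $B$.

If $Y$ is admissible with mean $m>0$, then $Z=Y/m$ satisfies [15, Chapter 2]

$$\operatorname{Var}Z\le\sigma^2,\qquad \mathbb P\big(Z>1+\sigma\sqrt{2\ell}+2\omega\ell\big)\le e^{-\ell}\quad(\ell>0).\tag{2}$$

We also use Hoeffding's lemma: a centered variable $X$ with values in an interval of length $h$ has $\mathbb Ee^{tX}\le e^{h^2t^2/8}$. For two-point laws we need the sharper Kearns–Saul inequality.

**Lemma 1** ([16]). *If $X$ is Bernoulli with mean $q\in(0,1/2)$, then for all real $t$,*

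$$\log\mathbb Ee^{t(X-q)}\le\frac{(1-2q)t^2}{4\log(1/q-1)}.$$

Consider a law with two positive atoms, of masses $q$ and $1-q$, whose distance is $h$ times the mean. Since $1-2q\le(1-q)^2$, Lemma 1 shows that this law is regular whenever

$$(1-q)h<\sigma\sqrt{2\log(1/q-1)}.\tag{3}$$

### 3.3 Reliability and delay

In [1], stopping is considered early above a level $\delta_{II}\upsilon$ and late below a level $\delta_I\upsilon$. We rescale these levels to $1$ and $\theta=\delta_I/\delta_{II}$.

**Definition 2.** A *rule* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ whose decision at time $k$ depends only on $Y_1,\dots,Y_k$ and an independent random seed. It returns $\hat x=x_\tau$. A *combining rule* also chooses, from the same information, real weights $\alpha_0,\dots,\alpha_\tau$ with sum one, and returns $\hat x=\sum_k\alpha_kx_k$. Either kind is *reliable* if, on every problem,

$$\mathbb P(\tau<\infty,\ R(\hat x)>1)\le\xi .$$

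A rule that never stops is reliable, so we must also measure wasted work. We regard the iterates as defined for all $k$, whether or not the rule has stopped.

**Definition 3.** Let $S_t=\{R_k\le\theta\text{ for all }k\ge t\}$ be the event that the residual has settled by iteration $t$. For an integer $T\ge0$, the *delay* $D_\tau(T)$ is the least $D\in[0,\infty]$ such that

$$\mathbb E[(\tau-t)^+\mathbf 1_{S_t}]\le D\,\mathbb P(\tau>t)$$

for every problem and every $t\in\{0,\dots,T\}$. The *optimal delay* $D^*(T)$ is the infimum of $D_\tau(T)$ over reliable rules.

### 3.4 Streaming solver with randomized stopping

Our rule converts each observation into evidence through a score.

**Definition 4.** A *score* with constants $\gamma\in(0,\xi)$ and $d,\mu>0$ is a measurable function $f:[0,\infty)\to(0,\infty)$, bounded away from zero, such that:

- (S1) $f\le1+d\gamma$;
- (S2) $\nu(f)\le1+d\gamma-d$ for every admissible $\nu$ with mean greater than $1$;
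- (S3) $\nu(\log f)\ge\mu$ for every admissible $\nu$ with mean at most $\theta$.

An explicit two-valued score is given in (7).

> **Algorithm 1.** Require a score $f$, a period $\lambda\in\mathbb N$, and positive nonincreasing weights $c_1,c_2,\dots$ with sum one. Set $W_0=0$. For $k=1,2,\dots$:
>
> 1. Receive $(\tilde A_k,\tilde b_k)$, and compute $Y_k$ and $x_k$.
> 2. Set $w_k=d(\xi-\gamma)c_{k/\lambda}$ if $\lambda$ divides $k$, and $w_k=0$ otherwise.
> 3. Set $W_k=f(Y_k)W_{k-1}+w_k$.
> 4. With probability $W_k/(1+W_k)$, stop and return $x_k$.

The statistic $W_k$ is used as the *odds* of stopping and is never compared with a threshold. It grows by a factor of at most $1+d\gamma$ per step, apart from the deposits $w_k$, and an unacceptable iterate lowers this factor by $d$ in expectation. As a result, little of the stopping probability can fall on unacceptable iterates.

## 4 Reliability and Optimality of the Stopping Rule

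We begin by showing that the GBRK dynamics place almost no restriction on the residuals. This lets us prove lower bounds using independent observations of our choice. We then analyze Algorithm 1, and combine the two parts to obtain first the order and then the exact constant of the optimal delay.

### 4.1 Any residual curve is possible

**Theorem 1.** *Let $\nu_0,\dots,\nu_{N-1}$ be regular laws with means $m_0,\dots,m_{N-1}$, and let $\epsilon\in(0,1)$. There exist a problem, a constant $c\in[1-\epsilon,1]$, and an event $\mathcal E$ of probability at least $1-\epsilon$ such that, conditionally on $\mathcal E$:*

1. *$Y_1,\dots,Y_N$ are independent, with $Y_{k+1}\sim\nu_k$;*
2. *$R(\sum_{k<N}\alpha_kx_k)=c\sum_{k<N}\alpha_k^2m_k$ for all real weights, and in particular $R_k=cm_k$ for $k<N$;*
3. *$R_k\le\epsilon$ for all $k\ge N$.*

*Proof.* **The inner product.** Let $u_0,\dots,u_{N-1}$ be the standard basis of $\mathbb R^N$, and let $0<\eta<1/N$. Let $F$ be the companion matrix of $\prod_{i=1}^N(z-i\eta)$, arranged so that $Fu_k=u_{k+1}$ for $k<N-1$. Write $F=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and put $C=V^{-\top}V^{-1}$. The eigenvalues of $F$ lie in $(0,1)$, so $CF$ and $C-CF$ are symmetric positive definite.

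For an integer $J\ge2$, let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and set

$$B=I_J\otimes(C-CF)+\mathbf 1\mathbf 1^\top\otimes CF .$$

This matrix is positive definite. Its diagonal blocks equal $C$, and its other blocks equal $CF$.

**The stream.** At each iteration, independently draw $j$ uniformly from $\{1,\dots,J\}$ and $\zeta_l\sim\nu_l$ for $l<N$. Set

$$\tilde A=(I_J-e_je_j^\top)\otimes\operatorname{diag}\big(\sqrt{\zeta_0},\dots,\sqrt{\zeta_{N-1}}\big),\qquad\tilde b=0 .$$

Assumptions 1 and 2 hold. With $c=1-1/J$, we have $R(x)=c\sum_{i,l}m_lx_{il}^2$.

**The iterates.** The kernel of $\tilde A$ is $e_j\otimes\mathbb R^N$. For $i\ne j$ and all $z,v\in\mathbb R^N$,

$$(e_j\otimes v)^\top B\,(e_i\otimes z-e_j\otimes Fz)=v^\top CFz-v^\top CFz=0 .$$

Hence (1) maps $e_i\otimes z$ to $e_j\otimes Fz$ if $i\ne j$, and fixes it if $i=j$.

Let $j_k$ be the index drawn at iteration $k$. Put $j_0=1$ and $x_0=e_1\otimes u_0$, and define

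$$\mathcal E=\{j_k\ne j_{k-1}\text{ for }1\le k\le N\}.$$

This event has probability $c^N$ and is independent of the variables $\zeta$. On $\mathcal E$, for $k<N$, we have $x_k=e_{j_k}\otimes u_k$, and $Y_{k+1}$ is the value of $\zeta_k$ drawn at iteration $k+1$. This gives parts 1 and 2 for large $J$.

On $\mathcal E$, each $x_k$ with $k\ge N$ equals $e_{j_k}\otimes F^lu_0$ for some $l\ge N$. As $\eta\to0$, the matrix $F$ tends to the nilpotent shift. Thus $F^N\to0$ while the lower powers stay bounded, and so $\sup_{l\ge N}\|F^l\|_2\to0$. This gives part 3 for small $\eta$.

**Assumption 3.** For $x\ne0$, the ratio $\|\tilde Ax\|_2^2/R(x)$ is a convex combination of the mean-one variables $Z_{il}=\mathbf 1_{\{j\ne i\}}\zeta_l/(cm_l)$. By convexity of the exponential, it suffices to show that each $Z_{il}$ is admissible for large $J$.

Let $\psi_J$ and $\psi$ be the logarithmic moment generating functions of $Z_{il}-1$ and $\zeta_l/m_l-1$. There is a bound $|Z_{il}-1|\le K$ independent of $J$. For $|t|\ge2K/\sigma^2$, it gives $\psi_J(t)\le K|t|\le\sigma^2t^2/2$.

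On the remaining compact interval, $\psi_J''\to\psi''$ uniformly as $J\to\infty$. Both functions vanish at zero together with their first derivatives, so $\psi_J(t)\le\psi(t)+o(1)t^2$ uniformly there. Since $\nu_l$ is $s$-admissible for some $s<\sigma$, the claim follows. ∎

**Remark 3.** Parts 1 and 2 hold for any $N$ distinct eigenvalues of $F$ in $(0,1)$. Each of the first $N$ steps on $\mathcal E$ multiplies the $B$-norm of the error by a factor between the extreme eigenvalues. So any residual curve can accompany, to any accuracy, any geometric rate for the error.

**Corollary 1.** *Suppose a deterministic rule stops at time $k$ on some positive observations $y_1,\dots,y_k$. For all $M>0$ and $\epsilon>0$, there is a problem on which it returns an iterate with $R>M$ with probability at least $1-\epsilon$.*

*Proof.* Apply Theorem 1, with $\epsilon<1/2$, to $\delta_{y_1},\dots,\delta_{y_k},\delta_{2M}$. ∎

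This applies to Algorithm 1 of [1] for every choice of its parameters, since that algorithm stops on a sufficiently small constant sequence.

We now restate Theorem 1 in the form needed for lower bounds. Let $\boldsymbol\nu=(\nu_0,\nu_1,\dots)$ be regular laws with means $m_k$. Under $\mathbb P_{\boldsymbol\nu}$, let the rule receive independent observations $Y_{k+1}\sim\nu_k$.

**Lemma 2.** *(a) A reliable combining rule satisfies $\mathbb P_{\boldsymbol\nu}(\tau<\infty,\ \sum_k\alpha_k^2m_k>1)\le\xi$. In particular, a reliable rule satisfies $\mathbb P_{\boldsymbol\nu}(\tau<\infty,\ m_\tau>1)\le\xi$.*

*(b) If $D_\tau(T)<\infty$, $t\le T$, and $m_k\le\theta$ for all $k\ge t$, then $\mathbb E_{\boldsymbol\nu}(\tau-t)^+\le D_\tau(T)\,\mathbb P_{\boldsymbol\nu}(\tau>t)$.*

*Proof.* Apply Theorem 1 to the first $N$ laws. Reliability gives

$$(1-\epsilon)\,\mathbb P_{\boldsymbol\nu}\Big(\tau<N,\ (1-\epsilon)\sum_k\alpha_k^2m_k>1\Big)\le\xi .$$

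In the setting of (b), take $N>t$ and $\epsilon\le\theta$. Then $\mathcal E\subset S_t$, so

$$(1-\epsilon)\,\mathbb E_{\boldsymbol\nu}(\min\{\tau,N\}-t)^+\le D_\tau(T)\big(\mathbb P_{\boldsymbol\nu}(\tau>t)+\epsilon\big).$$

Let $\epsilon\to0$ and then $N\to\infty$. ∎

Both inequalities are linear in $\mathbb P_{\boldsymbol\nu}$, so they remain true when $\boldsymbol\nu$ is random. Suppose the $\nu_k$ are drawn independently, and each has mean above $1$ with probability at least $q$. Since $\nu_k$ is independent of $\{\tau=k\}$, part (a) shows that every reliable rule satisfies

$$\mathbb P(\tau<\infty)\le\xi/q.\tag{4}$$

### 4.2 Reliability and delay of the algorithm

**Theorem 2.** *For any score, Algorithm 1 is reliable, and*

$$D_\tau(T)\le\lambda+\frac1\mu\log\Big(1+\frac{\gamma}{(\xi-\gamma)\,c_{\lfloor T/\lambda\rfloor+1}}\Big).$$

*Proof.* Define $W_k$ by its recursion for all $k$. Each $W_k$ is bounded and $\mathcal F_k$-measurable. Because $W_k$ is the odds of stopping, every bounded $\mathcal F_k$-measurable $X$ satisfies

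$$\mathbb E[X\mathbf 1_{\{\tau=k\}}]=\mathbb E[XW_k\mathbf 1_{\{\tau>k\}}].\tag{5}$$

Given $\mathcal F_k$ and the first $k$ coin tosses, $Y_{k+1}$ has an admissible law with mean $R_k$.

**Reliability.** By (S1) and (S2), the conditional mean of $f(Y_{k+1})-1$ is at most $d(\gamma-\mathbf 1_{\{R_k>1\}})$. Summing the increments of $W$ and using (5), we obtain

$$\begin{aligned}0\le\mathbb EW_{\min\{\tau,N\}}&\le\sum_kw_k+d\sum_{k<N}\mathbb E\big[\mathbf 1_{\{\tau>k\}}W_k(\gamma-\mathbf 1_{\{R_k>1\}})\big]\\&=d(\xi-\gamma)+d\gamma\,\mathbb P(\tau<N)-d\,\mathbb P(\tau<N,\ R_\tau>1).\end{aligned}$$

Hence $\mathbb P(\tau<N,\ R_\tau>1)\le\xi$ for every $N$.

**Delay.** Fix $t\le T$, and let $s$ be the first multiple of $\lambda$ greater than $t$. For $k\ge s$, put

$$V_k=w_s\prod_{i=s+1}^kf(Y_i)\le W_k .$$

For $N\ge s$, let $\rho$ be the minimum of $\tau$, $N$, and the first $k\ge s$ with $R_k>\theta$. Write $\mathbb E'$ for expectation given $\tau\ge s$. By (S1) and (5),

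$$\mathbb E'V_\rho\le w_s+d\gamma\sum_{k\ge s}\mathbb E'[W_k\mathbf 1_{\{\tau>k\}}]\le w_s+d\gamma .$$

For $s\le k<\rho$ we have $R_k\le\theta$. Therefore (S3) and Jensen's inequality give

$$\mu\,\mathbb E'[\rho-s]\le\mathbb E'\log(V_\rho/w_s)\le\log(1+d\gamma/w_s).$$

On $S_t$ we have $\rho=\min\{\tau,N\}$. Letting $N\to\infty$ yields

$$\mathbb E[(\tau-t)^+\mathbf 1_{S_t}]\le\lambda\,\mathbb P(\tau>t)+\mathbb P(\tau\ge s)\,\mu^{-1}\log(1+d\gamma/w_s).$$

The result follows from $\mathbb P(\tau\ge s)\le\mathbb P(\tau>t)$ and $w_s\ge d(\xi-\gamma)c_{\lfloor T/\lambda\rfloor+1}$. ∎

### 4.3 The order of the optimal delay

Define

$$\chi=\frac1{1+e^{1/(2\sigma^2)}},\qquad\pi=\frac1{1+(1+\sigma)^2},\qquad\ell=\log\frac8{\pi\xi}.$$

**Theorem 3.** *The following hold for every $T\ge0$.*

*(i) If $\xi\le1/8$, then $\displaystyle D^*(T)\ge\frac{\log(2+\xi T)}{32\,\xi}$.*

*(ii) If $\xi\le\chi/8$, then every reliable combining rule has $\displaystyle D_\tau(T)\ge\frac{\chi\log(2+\xi T/\chi)}{32\,\xi}$.*

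*(iii) If*

$$1/\theta\ge(1+\sigma)\big(1+\sigma\sqrt{2\ell}+2\omega\ell\big),\tag{6}$$

*then one instance of Algorithm 1, not depending on $T$, has $\displaystyle D_\tau(T)\le\frac{18\log(2+\xi T)}{\pi\xi}$.*

*Proof.* **Lower bounds.** Put $\xi_*=\xi$ in case (i) and $\xi_*=\xi/\chi$ in case (ii), and let $q=4\xi_*\le1/2$. We may assume that $D=D_\tau(T)$ is finite. Lemma 2(b) with $t=0$ gives $D\ge1$. Set $L=\lfloor2D\rfloor$ and $N=T+L+1$.

Draw the $\nu_k$ independently. With probability $1-q$, take $\nu_k=\delta_\theta$. Otherwise call $k$ *bad* and take

$$\nu_k=\chi\delta_\theta+(1-\chi)\delta_{2N^2}.$$

This law has mean greater than $N^2$. It is regular by (3), because $(1-\chi)h<1=\sigma\sqrt{2\log(1/\chi-1)}$.

We claim that $\mathbb P(\tau<N)\le1/4$. In case (i), this follows from (4). In case (ii), condition on the seed and on all observations. Each index is then bad with probability either $1$ or $q\chi/(1-q+q\chi)$, and hence at least $q\chi$. If $\tau<N$, some index $\kappa$, determined by the seed and the observations, has $|\alpha_\kappa|\ge1/N$. If $\kappa$ is bad, then $\sum_k\alpha_k^2m_k>1$. Lemma 2(a) therefore gives $q\chi\,\mathbb P(\tau<N)\le\xi$, which is the claim.

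Now fix $t\le T$, so that $\mathbb P(\tau>t)\ge3/4$. The indices $t,\dots,t+L-1$ are all not bad with probability $(1-q)^L\ge e^{-2qL}$, independently of the first $t$ observations. In that case, the observations up to time $t+L$ agree with those of the sequence in which $\nu_k=\delta_\theta$ for every $k\ge t$. Lemma 2(b) and Markov's inequality give

$$\mathbb P(t<\tau\le t+L)\ge e^{-2qL}\Big(1-\frac D{L+1}\Big)\mathbb P(\tau>t)\ge\frac38e^{-2qL}.$$

Sum this over $t=0,L,2L,\dots$ up to $T$, and compare with $\mathbb P(\tau<N)\le1/4$. With $u=2qL=8\xi_*L$, we obtain

$$e^u\ge\tfrac32\max\{1,T/L\}.$$

Thus $e^{2u}\ge9/4$ and $e^{2u}\ge ue^u\ge12\xi_*T$. Averaging these with weights $8/9$ and $1/9$ gives $e^{2u}\ge2+\xi_*T$. Since $2u\le32\xi_*D$, parts (i) and (ii) follow.

**Upper bound.** Take $\gamma=\xi/2$, $d=(\pi/2)/(1-\pi\xi/4)$, and

$$f(y)=\frac1{1-\pi\xi/4}\times\begin{cases}1,&y\le1/(1+\sigma),\\1/2,&y>1/(1+\sigma).\end{cases}\tag{7}$$

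Then $\max f=1+d\gamma$, which is (S1). If $Y$ is admissible with mean above $1$, then (2) and Cantelli's inequality give $\mathbb P(Y>1/(1+\sigma))\ge\pi$, which yields (S2). If the mean is at most $\theta$, then (2) and (6) bound the same probability by $\pi\xi/8$. Hence (S3) holds with $\mu=\pi\xi/4-\pi\xi/8=\pi\xi/8$.

Apply Theorem 2 with $\lambda=\lceil1/\xi\rceil$ and $c_j=1/(j(j+1))$. Since $1+j(j+1)\le(j+1)^2$ and $\pi\le1/2$,

$$D_\tau(T)\le\frac2\xi+\frac{16}{\pi\xi}\log(2+\xi T)\le\frac{18}{\pi\xi}\log(2+\xi T).\qquad∎$$

**Remark 4.** The factor $1/\xi$ is the price of reusing the solver's residuals, and a second matrix–vector product per iteration removes it. Divide time into epochs, the $j$th of length $\lceil C\log(2j^2/\xi)\rceil$. Store the iterate at the start of each epoch, average its squared residuals over the blocks of that epoch, and return it if the average is at most $(1+\theta)/2$. For large $C=C(\sigma,\omega,\theta)$, Chernoff's inequality bounds the probability of accepting $R>1$, or of rejecting $R\le\theta$, by $\xi/(2j^2)$. This procedure lies outside Definition 2. It fails with probability at most $\xi$ and has delay $O(\log((T+2)/\xi))$.

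### 4.4 The exact constant

Let $\mathcal P$ be the weakly compact set of probability measures on $[0,\infty]$. Let $\mathcal G$ and $\mathcal Q$ be the closed convex hulls in $\mathcal P$ of the admissible laws with mean at most $\theta$ and with mean greater than $1$, respectively. For $q\in(0,1)$, define

$$I(q)=\min_{G\in\mathcal G,\;P\in\mathcal P,\;Q\in\mathcal Q}\mathrm{KL}\big(G\,\big\|\,(1-q)P+qQ\big).$$

This measures how hard it is to distinguish a settled solver from one in which a fraction $q$ of the iterates is unacceptable.

We use the Donsker–Varadhan formula [17, Lemma 1.4.3] in the form

$$\mathrm{KL}(G\|H)=\sup_{g\in C[0,\infty]}\{G(g)+1-H(e^g)\}.\tag{8}$$

It shows that $\mathrm{KL}$ is jointly convex and lower semicontinuous, so the minimum is attained. Taking $P=G$ gives $I(q)\le-\log(1-q)$. The triples $(q,G,(1-q)P+qQ)$ form a convex set, so $I$ is convex and therefore continuous on $(0,1)$.

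To apply Lemma 2, we must replace the minimizing laws by regular ones. The next lemma is proved in Appendix A.

**Lemma 3.** *For every $I'>I(q)$, there are mixtures $G,P,Q$ of regular laws with $\mathrm{KL}(G\|(1-q)P+qQ)<I'$, such that the components of $G$ have mean at most $\theta$ and those of $Q$ have mean greater than $1$.*

**Theorem 4.** *For all $\sigma>0$, $\omega\ge0$ and $\theta,\xi\in(0,1)$,*

$$\lim_{T\to\infty}\frac{D^*(T)}{\log T}=\frac1{I(\xi)}.$$

*If $I(\xi)>0$, instances of Algorithm 1 come arbitrarily close to this constant without knowing $T$.*

*Proof.* **Upper bound.** Suppose $I(\xi)>0$, and choose $\gamma\in(0,\xi)$ and $0<\mu<I(\gamma)$. Sion's theorem [18] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the objective is continuous and convex in the first variable and continuous and concave in the second. Applied to (8), it yields a continuous $g$ such that

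$$G(g)+1-(1-\gamma)P(e^g)-\gamma Q(e^g)\ge\mu\qquad\text{for all }(G,P,Q)\in\mathcal G\times\mathcal P\times\mathcal Q .$$

Put $h=(1-\gamma)\max e^g+\gamma\max_{Q\in\mathcal Q}Q(e^g)$ and $f=e^g/h$. Since $\log h\le h-1$, every $G\in\mathcal G$ satisfies $G(\log f)\ge G(g)+1-h\ge\mu$. This is (S3).

Let $a=\max f$, $b=\max_{Q\in\mathcal Q}Q(f)$ and $d=a-b$. From $(1-\gamma)a+\gamma b=1$ we get $a=1+d\gamma$ and $b=1+d\gamma-d$, which are (S1) and (S2). Also $a\ge e^\mu>1$, so $d>0$.

Theorem 2, with $\lambda=1$ and $c_j$ proportional to $1/(j\log^2(j+1))$, gives $\limsup_T D_\tau(T)/\log T\le1/\mu$. By continuity of $I$, we may take $\mu$ arbitrarily close to $I(\xi)$.

**Lower bound.** Fix $q\in(\xi,1)$, $I'>I(q)$ and $\epsilon\in(0,1)$. Take $G,P,Q$ from Lemma 3, and put $H=(1-q)P+qQ$. Under $\mathbb P_\infty$, let the observations be independent with law $H$. Under $\mathbb P_t$, let the first $t$ have law $H$ and the rest have law $G$.

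Both measures arise by drawing the laws $\nu_k$ independently from the corresponding mixtures. By (4) and Lemma 2(b), a reliable rule with finite delay satisfies, for $t\le T$,

$$\mathbb P_t(\tau>t)=\mathbb P_\infty(\tau>t)\ge1-\xi/q,\qquad\mathbb E_t[\tau-t\mid\tau>t]\le D_\tau(T).$$

Let $L=\lfloor(1-\epsilon)\log T/I'\rfloor$, and suppose that $D_\tau(T)\le(1-\epsilon)L$. Markov's inequality then gives $\mathbb P_t(\tau\le t+L\mid\tau>t)\ge\epsilon$.

Under $\mathbb P_t$, the log-likelihood ratio

$$\Lambda_t=\sum_{i=t+1}^{t+L}\log\frac{dG}{dH}(Y_i)$$

is independent of $\{\tau>t\}$. Its terms are independent, identically distributed and integrable, with mean below $I'$. So $\mathbb P_t(\Lambda_t>I'L)\le\epsilon/2$ for large $T$, uniformly in $t$. Changing measure on $\{t<\tau\le t+L,\ \Lambda_t\le I'L\}$ gives

$$\mathbb P_\infty(t<\tau\le t+L)\ge e^{-I'L}\,\frac\epsilon2\Big(1-\frac\xi q\Big)\ge T^{\epsilon-1}\,\frac\epsilon2\Big(1-\frac\xi q\Big).$$

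Summing over $t=0,L,2L,\dots$ up to $T$ yields $1\ge(T^\epsilon/L)(\epsilon/2)(1-\xi/q)$. This fails for all $T$ beyond a threshold that does not depend on the rule. Therefore

$$\liminf_{T\to\infty}\frac{D^*(T)}{\log T}\ge\frac{(1-\epsilon)^2}{I'}.$$

Let $\epsilon\to0$, $I'\downarrow I(q)$ and $q\downarrow\xi$. ∎

Under (6), Theorems 3 and 4 together give $\pi\xi/18\le I(\xi)\le-\log(1-\xi)$.

## 5 Examples

We give two examples. The first shows that a separation such as (6) is necessary. The second shows that the factor $1/\xi$ does not depend on large blocks or high dimension.

### 5.1 Tolerances that are too close

**Proposition 1.** *If $\xi<\min\{1/2,\theta\}$ and $1/\theta<1+\sigma\sqrt{2\log(1/\xi-1)}$, then $D^*(0)=\infty$.*

*Proof.* By continuity, there are $q\in(\xi,1/2)$ and $r>1$ with $qr<\theta$ and $r/\theta-1<\sigma\sqrt{2\log(1/q-1)}$. Put

$$y=\frac{\theta-qr}{1-q},\qquad G=q\delta_r+(1-q)\delta_y .$$

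The law $G$ has mean $\theta$. It is regular by (3), since $(1-q)(r-y)/\theta=r/\theta-1$.

Give a reliable rule independent observations with law $G$. They can be viewed as coming from random point masses $\nu_k\in\{\delta_r,\delta_y\}$, so (4) gives $\mathbb P(\tau=\infty)>0$. They also come from the constant sequence $\nu_k=G$, so Lemma 2(b) excludes a finite $D_\tau(0)$. ∎

For $\omega=0$ and fixed $\sigma$, Proposition 1 and (6) show that the necessary ratio $1/\theta$ has order exactly $\sqrt{\log(1/\xi)}$ as $\xi\to0$.

The collocation experiment of [1] uses $\delta_I=0.9$, $\delta_{II}=1.1$, $\xi=0.01$ and the estimate $\sigma^2=0.079$. There $1/\theta\approx1.22$, while the threshold in Proposition 1 is about $1.85$. At those values, the model alone cannot support a reliable rule with finite delay.

### 5.2 Single rows in two unknowns

**Proposition 2.** *Let $\sigma\ge14$. Suppose a rule is reliable on all problems with $n=2$, $p=1$ and $B$ the identity. Then, on one such problem, $R_k\le\theta$ for all $k\ge0$ almost surely, and yet $\mathbb E\tau\ge1/(34\xi)$.*

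*Proof.* Since $\tau\ge1$, we may assume that $\xi\le1/34$. Then $N=\lfloor1/(17\xi)\rfloor\ge2$. Take $\tilde b_k=0$, write $x_k=(s_k,h_k)$, and start from $(\sqrt{\theta/2},0)$.

For $M\ge2$, a *long* row is $(g,M)$ with $g$ uniform on $[-1,1]$. A *short* row is $(g,1)$ with $g$ uniform on $[-3,3]$. Under $\mathbb P_q$, rows are short with probability $q\le1/2$. Writing a random row as $(g,a)$, we have

$$R(s,h)=\mathbb E[g^2]s^2+\mathbb E[a^2]h^2,\qquad\mathbb E[g^2]\ge1/3,\qquad\mathbb E[a^2]\ge M^2/2 .$$

By the Cauchy–Schwarz inequality, $(gs+ah)^2\le(3g^2+2a^2/M^2)R(s,h)\le28R(s,h)$. Hoeffding's lemma now gives Assumption 3.

Under $\mathbb P_0$, each projection enforces $M|h_k|\le|s_k|\le s_0$. Hence $R_k\le\frac43s_0^2\le\theta$ for all $k$. Given the past, the signed residual $r_k$ is uniform on a subinterval of $[-2|s_{k-1}|,2|s_{k-1}|]$ of length $2|s_{k-1}|$. Moreover, $|s_k|\ge(1-2/M^2)|s_{k-1}|$. It follows that

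$$\mathbb P_0\big(|r_k|<M^{-1/2}\text{ for some }k\le N\big)\to0\qquad\text{as }M\to\infty .$$

Now suppose the first short row arrives at time $k\le N$. Then $r_k$ is uniform on an interval of length $6|s_{k-1}|$ that contains $[-2|s_{k-1}|,2|s_{k-1}|]$. Its conditional density is thus at least one third of the density for a long row. The update gives $|h_k|\ge|r_k|/10-s_0/M$. So, for large $M$, we have $R_k>1$ whenever $|r_k|\ge M^{-1/2}$.

Reliability under $\mathbb P_q$, with $q=1/N$, therefore gives

$$\xi\ge\sum_{k\le N}(1-q)^{k-1}\frac q3\,\mathbb P_0\big(\tau=k,\ |r_k|\ge M^{-1/2}\big)\ge\frac{\mathbb P_0(\tau\le N)-o(1)}{3eN}.$$

Since $3e/17<1/2$, we have $\mathbb P_0(\tau\le N)\le1/2$ for large $M$. Hence $\mathbb E_0\tau\ge(N+1)/2\ge1/(34\xi)$. ∎

## 6 Conclusion

We have determined the worst-case cost of certifying the iterate returned by a GBRK method from its own residual norms, under the sub-Exponential model of [1]. The dependence on the failure probability is at best $1/\xi$, in contrast to the $\log(1/\xi)$ available for a moving average. Randomization is necessary, and stopping with odds equal to a single running statistic is asymptotically optimal whenever $I(\xi)>0$. A shorter delay therefore requires either more information, such as the residuals of a stored iterate, or a narrower model, such as a particular sketching distribution.

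## Appendix A. Approximation by Regular Laws

We prove Lemma 3. Let $G_0,P_0,Q_0$ attain $I(q)$, and put $H_0=(1-q)P_0+qQ_0$. Choose $\epsilon\in(0,1)$ with $I(q)-\log(1-\epsilon)<I'$, and set $s=8\epsilon\sigma^2$. Then choose $\beta\in(0,1)$ with $(1+\epsilon s)(1-\beta)^2>1$. Define

$$K=\frac{1+\sigma^2}\beta,\qquad\phi(y)=(1-\beta)\min\{y,K\}+\beta\theta .$$

The map $\phi$ is continuous on $[0,\infty]$ and takes values in a compact subset of $(0,\infty)$. We write $\phi_*\nu$ for the image of a law $\nu$.

**Truncation preserves admissibility.** Let $Y$ be admissible with mean $m>0$. Put $m'=\mathbb E\min\{Y,K\}$, $Z=Y/m$ and $U=\min\{Y,K\}/m'$. Since $m'\le m$, we can have $Z>U$ only where $U$ equals its upper bound $K/m'$. For any differentiable convex $\psi$, it follows that

$$\psi(Z)-\psi(U)\ge\psi'(U)(Z-U)\ge\psi'(K/m')(Z-U).$$

The right side has mean zero. Taking $\psi(z)=e^{t(z-1)}$ shows that $U$ is admissible.

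**The effect of $\phi$.** We have

$$\frac{\phi(Y)}{\mathbb E\phi(Y)}-1=\kappa\,(U-1),\qquad\kappa=\frac{(1-\beta)m'}{(1-\beta)m'+\beta\theta}\le1 .$$

If $m\le\theta$, then $\kappa\le1-\beta$. So $\phi(Y)$ is $(1-\beta)\sigma$-admissible with mean at most $\theta$, and this also holds when $m=0$.

If $m>1$, then $m'\ge\mathbb E\min\{Z,K\}\ge1-\mathbb E[Z^2]/K\ge1-\beta$. So $\phi(Y)$ is admissible with mean at least $(1-\beta)^2$.

Both conclusions pass to weak limits of the law of $Y$. Now every element of the closed convex hull of a set $\mathcal S\subset\mathcal P$ is a mixture of elements of its closure $\bar{\mathcal S}$. Indeed, these mixtures form a continuous affine image of the compact convex set of probability measures on $\bar{\mathcal S}$.

Therefore $G=\phi_*G_0$ is a mixture of regular laws with mean at most $\theta$. The law $P=\phi_*P_0$ is a mixture of positive point masses, which are regular. Finally, $\phi_*Q_0$ is a mixture of admissible laws with compact support in $(0,\infty)$ and mean at least $(1-\beta)^2$.

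**Raising the mean.** Replace each component $\nu$ of $\phi_*Q_0$, of mean $m$, by

$$\nu'=(1-\epsilon)\nu+\epsilon\,\delta_{(1+s)m},$$

and call the resulting mixture $Q$. The mean of $\nu'$ is $(1+\epsilon s)m>1$. Let $Y'\sim\nu'$, $|t|<1/\omega$ and $u=t/(1+\epsilon s)$. Admissibility of $\nu$ and Hoeffding's lemma give

$$\mathbb E\,e^{t(Y'/\mathbb EY'-1)}\le e^{\sigma^2u^2/2}\big[(1-\epsilon)e^{-u\epsilon s}+\epsilon e^{u(1-\epsilon)s}\big]\le e^{(\sigma^2+s^2/4)u^2/2}.$$

Since $\sigma^2+s^2/4=\sigma^2(1+2\epsilon s)<\sigma^2(1+\epsilon s)^2$, the law $\nu'$ is regular.

By construction, $(1-q)P+qQ\ge(1-\epsilon)\phi_*H_0$ as measures. The data processing inequality now gives

$$\mathrm{KL}\big(G\,\|\,(1-q)P+qQ\big)\le\mathrm{KL}(\phi_*G_0\,\|\,\phi_*H_0)-\log(1-\epsilon)\le I(q)-\log(1-\epsilon)<I'.\qquad∎$$
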